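\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
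\newcommand{\bb}{\mathbf{b}}\newcommand{\ff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\mm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bi}{\mathbf{1}}
\newcommand{\sy}{\bar{\mathbf{y}}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\large When can the oracle portfolio be matched?\\
Sharp limits with at least as many assets as observations}\\[0.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

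\begin{abstract}
When the number of assets $p$ exceeds the sample size $n$, the optimal shrinkage portfolio of Bodnar, Okhrin and Parolya is an oracle: it uses a generalized inverse built from the true covariance matrix. We determine how well any data-based portfolio can do in its place. We assume that $p/n\to c\ge1$, that the innovations are i.i.d.\ with finite fourth moments, and that the covariance eigenvalues lie in a known interval whose endpoints have ratio $\kappa$. We find the exact efficiency that can be guaranteed with probability tending to one, for the out-of-sample variance and, given a lower bound on the slope of the efficient frontier, for the out-of-sample utility. Positive mixtures of ridge portfolios come arbitrarily close to it, and no estimator exceeds it, even for normal returns. For $c>1$ the oracle's utility guarantee can be matched if and only if $\kappa$ is at most a critical value, which is about $2.58$ for $c=2$ and slope bound one. For the variance we obtain a version of the Kantorovich inequality with data. Double shrinkage is exactly optimal for $c\ge9/8$. At $c=1$ the best worst-case variance ratio is $(\pi^2/4+o(1))\kappa/\log^2\kappa$ as $\kappa\to\infty$, and double shrinkage with fixed tuning parameters is worse by a factor of order at least $\log\kappa$.
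\end{abstract}

\noindent JEL Classification: G11, C13, C44, C58\\
\noindent{\it Keywords}: expected utility portfolio, minimax lower bound, generalized inverse, Kantorovich inequality, random matrix theory.

\section{Introduction}

Following \citet{markowitz}, an investor who holds $p$ risky assets with mean vector $\bmu_n$ and covariance matrix $\bSigma_n$ ranks portfolios by
\begin{equation}
U(\bw)=\bw'\bmu_n-\frac{\gamma}{2}\bw'\bSigma_n\bw,\qquad \bw'\bi=1,
\end{equation}
where $\gamma>0$ measures risk aversion. The maximizer is the expected utility portfolio $\bw_{EU}=\bw_{GMV}+\gamma^{-1}\bQ_n\bmu_n$, where
\begin{equation}\label{Q}
\bw_{GMV}=\frac{\bSigma_n^{-1}\bi}{\bi'\bSigma_n^{-1}\bi},\qquad
\bQ_n=\bSigma_n^{-1}-\frac{\bSigma_n^{-1}\bi\bi'\bSigma_n^{-1}}{\bi'\bSigma_n^{-1}\bi}.
\end{equation}
The global minimum variance (GMV) portfolio $\bw_{GMV}$ has variance $V_{GMV}=1/\bi'\bSigma_n^{-1}\bi$, and $s_n=\bmu_n'\bQ_n\bmu_n$ is the slope of the efficient frontier.

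If the parameters are replaced by the sample mean $\sy_n$ and the sample covariance matrix $\bS_n$ of $n$ observations, much of the utility is lost. A standard remedy is to shrink the estimated weights (see \citealp{kz,fm,bps}). \citet{bop}, henceforth BOP, find the best shrinkage intensity when $p/n\to c$. For $c<1$ their estimator is bona fide, that is, computable from the data. For $c>1$ their theory concerns an oracle, which inverts $\bS_n$ by
\begin{equation}\label{Sstar}
\bS_n^*=\bSigma_n^{-1/2}\big(\bSigma_n^{-1/2}\bS_n\bSigma_n^{-1/2}\big)^+\bSigma_n^{-1/2}.
\end{equation}
In applications they substitute the Moore--Penrose inverse $\bS_n^+$, and on numerical evidence they recommend this for $c\le2$. They leave $c=1$ open. One of their proposals for that case is double shrinkage, which regularizes $\bS_n$ and then shrinks the weights.

Later work has analysed particular substitutes. \citet{bp20,bp24} describe the asymptotics of $\bS_n^+$ and of ridge-type inverses, and \citet{bpt} tune double shrinkage for the GMV portfolio. \citet{chang} study the ridgeless GMV portfolio and contrast it with the one based on $\bS_n^+$. \citet{lw} optimize over nonlinear transformations of the sample eigenvalues, and \citet{kelly} combine several ridge portfolios. These results compare estimators within given families, so they do not tell whether some other estimator could reproduce the oracle.

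The closest lower bounds known to us address other questions. \citet{pav} bounds the expected Sharpe ratio of a class of estimators by a Cram\'er--Rao argument. In regression, \citet{dicker} proves that ridge is asymptotically minimax when the predictors have identity covariance, and \citet{mourtada} finds the minimax risk for an unrestricted signal and $p\le n$. \citet{dg} use the Kantorovich inequality to optimize a worst-case Sharpe ratio over eigenvalue shrinkers in the spiked model.

The aim of this paper is to find the best guarantee over all estimators when $c\ge1$ and the spectrum of $\bSigma_n$ lies in a known interval with endpoint ratio $\kappa$. Theorems \ref{th:U} and \ref{th:V} identify it, for the utility and for the variance, as the value of an explicit concave program. Three consequences follow.
\begin{itemize}
\item For every $c>1$ and every positive lower bound on $s_n$ there is a finite critical $\kappa^*$. The oracle's utility guarantee can be matched if $\kappa\le\kappa^*$ and cannot be matched otherwise (Corollary \ref{cor}).
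\item Without data, the best guarantee for the ratio of the portfolio variance to $V_{GMV}$ is the Kantorovich constant $(1+\kappa)^2/(4\kappa)$. For $c\ge9/8$ we compute the constant that replaces it and show that double shrinkage attains it (Theorem \ref{th:closed}).
\item For every $c>1$ the best guaranteed ratio is of order $\kappa$. At $c=1$ it drops to $\pi^2\kappa/(4\log^2\kappa)$ for large $\kappa$, and double shrinkage with fixed tuning parameters misses this order (Theorem \ref{th:one}).
\end{itemize}

The lower bound adapts the priors with which \citet{ks} proved the admissibility of multivariate tests. As in their work, the precision matrix is $\bI+\bW\bW'$ and the prior cancels the normalizing constant of the likelihood. We show that for $c\ge1$ a Gaussian tilt makes such a prior concentrate on any prescribed finite spectral profile of the signal. The Bayes rule is then asymptotically a mixture of ridge portfolios with \emph{nonnegative} weights. For such a mixture the worst bulk spectrum is the one used by the prior, so the upper and lower bounds meet.

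Section 2 states the results, Section 3 evaluates the formulas, and Section 4 summarizes. The proofs are in the Appendix.

\section{Best guaranteed efficiency of an estimated portfolio}

We work in the model of BOP. The $p\times n$ matrix of returns is
\begin{equation}
\bY_n=\bmu_n\bi_n'+\bSigma_n^{1/2}\bX_n,
\end{equation}
and $\sy_n=n^{-1}\bY_n\bi_n$, $\bS_n=n^{-1}\bY_n\bY_n'-\sy_n\sy_n'$. Throughout, $p/n\to c\in[1,\infty)$. The constants $\gamma>0$, $\kappa>1$ and $s>0$ do not depend on $n$. We use three assumptions.
\begin{enumerate}
\item[(A1)] The eigenvalues of $\bSigma_n$ lie in $[1/\kappa,1]$.
\item[(A2)] The entries of $\bX_n$ are i.i.d.\ with mean zero, variance one and a fourth moment bounded in $n$.
\item[(A3)] $s_n\ge s$.
\end{enumerate}
In (A1) the upper endpoint is set to one by the choice of units. No upper bound on $s_n$ is needed. A \emph{bona fide estimator} is any measurable, possibly randomized, function of $\bY_n$ whose weights sum to one. It may depend on $c,\kappa,s$ and $\gamma$.

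We measure performance by the two out-of-sample efficiencies
\begin{equation}
e_U(\bw)=\frac{U(\bw)-U(\bw_{GMV})}{U(\bw_{EU})-U(\bw_{GMV})},\qquad
e_V(\bw)=\frac{V_{GMV}}{\bw'\bSigma_n\bw}.
\end{equation}
The target is the equally weighted portfolio $\bb=\bi/p$. Under (A1) and (A3) we have $e_U(\bb)\to0$, so $e_U$ is asymptotically the share of the possible gain over the target that is realized.

\subsection{The oracle benchmark. Case $c>1$}

Let $\hat\bw^*_{GMV}$ and $\hat\bQ_n^*$ be given by \eqref{Q} with $\bS_n^*$ in place of $\bSigma_n^{-1}$. The oracle of BOP is
\[
\hat\bw^*=\alpha\big(\hat\bw^*_{GMV}+\gamma^{-1}\hat\bQ_n^*\sy_n\big)+(1-\alpha)\bb,
\]
with $\alpha$ chosen to maximize $U$.

\begin{proposition}\label{prop:oracle}
Let $c>1$, let the returns be normal, and assume (A1) and (A3). Then $e_U(\hat\bw^*)=e^*(c,s_n)+o_P(1)$, where
\begin{equation}
e^*(c,s)=\frac{c-1}{c^2}\,\frac{s}{s+c}.
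\end{equation}
\end{proposition}

The oracle thus guarantees $e^*(c,s)$ whatever $\kappa$ is. BOP also show that $e_V(\hat\bw^*_{GMV})\to(c-1)/c^2$.

\begin{remark}
Proposition \ref{prop:oracle} is the calculation behind Theorem 2.2 of BOP, with one constant corrected. The arXiv version has $s+c^2$ where we obtain $s+c$. The proof in the Appendix derives the constant from their own limits for nonrandom vectors.
\end{remark}

\subsection{Bona fide estimators. Expected utility}

For $t,t'>c-1$ and $\lambda>0$ put
\[
u_t(\lambda)=\frac{\lambda}{\lambda+t},\qquad \rho(t,t')=\frac{c}{(1+t)(1+t')}<1 .
\]
Let $\cM$ be the set of finitely supported nonnegative measures on $(c-1,\infty)$. For $a\in\cM$ and $s\in(0,\infty]$ define
\begin{align}
\Phi_s(a,\lambda)&=2\int u_t(\lambda)\,da(t)-\iint\frac{u_t(\lambda)u_{t'}(\lambda)+\rho(t,t')/s}{1-\rho(t,t')}\,da(t)\,da(t'),\label{Phi}\\
\cE(c,\kappa,s)&=\sup_{a\in\cM}\ \min_{1/\kappa\le\lambda\le1}\Phi_s(a,\lambda).\label{E}
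\end{align}

Each $a\in\cM$ defines a portfolio. Let $\hat z(t)$ be the solution $z>0$ of
\begin{equation}\label{zhat}
\frac{z}{1-n^{-1}\tr[\bS_n(\bS_n+z\bI)^{-1}]}=t .
\end{equation}
The left side is the harmonic mean of $z+d_1,\dots,z+d_n$, where the $d_i$ are the nonzero eigenvalues of $\bS_n$ padded with at least one zero. It increases from $0$ to $\infty$, so $\hat z(t)$ is well defined. Let $\hat\bQ_n(z)$ be $\bQ_n$ with $\bS_n+z\bI$ in place of $\bSigma_n$, and set
\begin{equation}\label{wU}
\hat\bw_U(a)=\bb+\gamma^{-1}\int\frac{\hat z(t)}{t}\,\hat\bQ_n(\hat z(t))\,\sy_n\,da(t).
\end{equation}

\begin{theorem}\label{th:U}
Let $c\ge1$, $0<s<\infty$ and $\epsilon>0$.

(a) There is $a\in\cM$, depending only on $c,\kappa,s,\epsilon$, such that for every sequence of models satisfying (A1)--(A3),
\[
\Prob\big(e_U(\hat\bw_U(a))\ge\cE(c,\kappa,s)-\epsilon\big)\to1 .
\]

(b) For every sequence of bona fide estimators $\hat\bw_n$ there is a sequence of normal models satisfying (A1) and (A3) such that
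\[
\Prob\Big(\sup_{\alpha\in\mathbb R}e_U\big(\alpha\hat\bw_n+(1-\alpha)\bb\big)\le\cE(c,\kappa,s)+\epsilon\Big)\to1 .
\]
\end{theorem}

Part (b) allows the shrinkage intensity to be chosen with knowledge of the true parameters. In the models that prove it, $\bSigma_n-\bI$ has bounded rank. For moderate slopes the program \eqref{E} has a closed solution.

\begin{proposition}\label{prop:closed}
Let $c\ge1$, $0<s<\infty$, and let $E$ be the unique root in $(0,1)$ of
\begin{equation}\label{quad}
(1-E)\big(s+(\kappa-1)^2E\big)=c\kappa^2E .
\end{equation}
Then $\cE(c,\kappa,s)\le E$. If $s\le8c$, equality holds, and the supremum in \eqref{E} is attained by the single ridge
\[
a=\frac{s}{\kappa-1}\,\delta_\tau,\qquad 1+\kappa\tau=\frac{s}{(\kappa-1)E}.
\]
\end{proposition}

We can now compare bona fide estimators with the oracle.

\begin{corollary}\label{cor}
Let $c>1$, $0<s<\infty$ and $e^*=e^*(c,s)$. There is $\kappa^*=\kappa^*(c,s)$ with $1<\kappa^*\le c\sqrt{s+c}/(c-1)$ such that the following holds.

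(a) If $\kappa\le\kappa^*$, then for each $\epsilon>0$ some estimator \eqref{wU} has $e_U\ge e^*-\epsilon$ with probability tending to one under (A1)--(A3).

(b) If $\kappa>\kappa^*$, there is $\epsilon>0$ such that every sequence of bona fide estimators has $\Prob(e_U(\hat\bw_n)\le e_U(\hat\bw^*)-\epsilon)\to1$ along some sequence of normal models satisfying (A1) and (A3).

(c) If $s\le8c$, then $\kappa^*$ is the unique root in $(1,\infty)$ of
\[
c\kappa^2=(1-e^*)\big(s/e^*+(\kappa-1)^2\big).
\]
\end{corollary}

\begin{remark}
As $\kappa\downarrow1$, $\cE(c,\kappa,s)$ tends to $s/(s+c)$, which is $c^2/(c-1)\ge4$ times the oracle's guarantee. As $\kappa\to\infty$ with $c>1$ it tends to zero. In particular, the restriction $c\le2$ does not make $\bS_n^+$, or any other function of the data, a uniformly valid substitute for $\bS_n^*$. This is compatible with the figures in Remark 1 of BOP, which compare shrinkage intensities in particular designs.
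\end{remark}

\subsection{Bona fide estimators. Minimum variance}

For nonzero $a\in\cM$, let $\hat\bw_V(a)$ be the vector $\int t^{-1}\hat z(t)(\bS_n+\hat z(t)\bI)^{-1}\bi\,da(t)$ divided by the sum of its entries. The variance criterion corresponds to $s=\infty$ in \eqref{E}.

\begin{theorem}\label{th:V}
Let $c\ge1$ and $\epsilon>0$.

(a) There is $a\in\cM$ such that $\Prob(e_V(\hat\bw_V(a))\ge\cE(c,\kappa,\infty)-\epsilon)\to1$ for every sequence of models satisfying (A1) and (A2).

(b) For every sequence of bona fide estimators $\hat\bw_n$ there is a sequence of centred normal models satisfying (A1) such that $\Prob(e_V(\hat\bw_n)\le\cE(c,\kappa,\infty)+\epsilon)\to1$.
\end{theorem}

Hence $M(c,\kappa)=1/\cE(c,\kappa,\infty)$ is the best bound on $\hat\bw_n'\bSigma_n\hat\bw_n/V_{GMV}$ that an estimator can guarantee. We compare it with the double shrinkage portfolio proposed by BOP and studied by \citet{bpt},
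\begin{equation}
\hat\bw_D(\alpha,z)=\alpha\,\frac{(\bS_n+z\bI)^{-1}\bi}{\bi'(\bS_n+z\bI)^{-1}\bi}+(1-\alpha)\bb .
\end{equation}

\begin{theorem}\label{th:closed}
Let $c\ge1$, and let $x^*$ minimize
\begin{equation}\label{phi}
\varphi(x)=x+\frac{1-x}{\kappa}+\frac{c(1-x)^2}{\kappa\,[\kappa x(c-1+x)-(c-1)(1-x)]}
\end{equation}
over $[1/\kappa,1]$.

(a) We have $1/\varphi(x^*)\le M(c,\kappa)\le(1+\kappa)^2/(4\kappa)$. If $c>1$, then $\kappa\varphi(x^*)\to2+2\sqrt{c/(c-1)}$ as $\kappa\to\infty$.

(b) If $c\ge9/8$, then $M(c,\kappa)=1/\varphi(x^*)$. Moreover, with
\[
\tau=\frac{c-1+x^*}{1-x^*},\qquad \alpha=\frac{x^*(M(c,\kappa)-1)}{1-x^*},
\]
we have $1/e_V(\hat\bw_D(\alpha,\hat z(\tau)))\le M(c,\kappa)+o_P(1)$ under (A1) and (A2).
\end{theorem}

For $c\ge9/8$, therefore, no method improves the worst case of double shrinkage. This includes nonlinear shrinkage of the sample eigenvalues.

\subsection{The critical ratio. Case $c=1$}

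At $c=1$ both the order of $M(c,\kappa)$ and the role of double shrinkage change.

\begin{theorem}\label{th:one}
Let $c=1$.

(a) As $\kappa\to\infty$,
\[
M(1,\kappa)=\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{\kappa}{\log^2\kappa}.
\]

(b) For every $\kappa\ge4$ there is one sequence of normal models satisfying (A1) on which, for all fixed $\alpha\in\mathbb R$ and $z>0$, the ratio $1/e_V(\hat\bw_D(\alpha,z))$ converges in probability to a limit of at least $\kappa/(256\log_2\kappa)$.
\end{theorem}

In (b) the constants $\alpha$ and $z$ may be tuned to the true model. The rate in (a) is reached by averaging ridge GMV portfolios whose parameters $t$ are spread evenly on a logarithmic scale.

\section{Numerical illustration}

The tables below evaluate the formulas of Section 2 and involve no simulation. Table \ref{t1} shows that a mild spread of the eigenvalues already puts the oracle's utility out of reach.

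\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & $s\downarrow0$ & $s=1$ & $s=8$\\\hline
$c=1.5$ & 2.42 & 3.07 & 6.11\\
$c=2$ & 2.16 & 2.58 & 4.60\\
$c=3$ & 2.24 & 2.53 & 4.05
\end{tabular}
\caption{The critical value $\kappa^*(c,s)$ of Corollary \ref{cor}.}\label{t1}
\end{table}

Table \ref{t2} concerns the variance. Its last three columns are the condition indices used in the simulations of BOP. The oracle GMV portfolio has limiting ratio $4$ for $c=2$ and $4.5$ for $c=1.5$, for every $\kappa$. The entries are worst cases over (A1), and an estimator may do much better on a particular covariance matrix.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & $\kappa=10$ & $\kappa=150$ & $\kappa=1000$ & $\kappa=8000$\\\hline
no data & 3.0 & 38.0 & 250.5 & 2000.5\\
$c=2$ & 2.8 & 31.8 & 207.9 & 1657.6\\
$c=1.5$ & 2.7 & 28.4 & 184.0 & 1465.1
\end{tabular}
\caption{The Kantorovich constant and the best guaranteed variance ratio $M(c,\kappa)$.}\label{t2}
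\end{table}

\section{Summary}

For $p/n\to c\ge1$ and a covariance spectrum in a known interval, we have found the best utility and the best variance that an estimated portfolio can guarantee. The oracle's utility guarantee can be improved for $\kappa$ near one and is unattainable beyond a critical value. For the variance, double shrinkage is optimal when $c\ge9/8$, whereas at $c=1$ and large $\kappa$ a mixture of many ridge portfolios does better by an unbounded factor.

The statements hold in probability. The impossibility results extend to every larger class of models, but the matching estimators use the endpoints in (A1). For $8c<s<\infty$, and for the variance with $1\le c<9/8$, the exact value is given by \eqref{E} and we have no closed form. The case $c<1$ is not treated.

\section{Appendix: Proofs}

We write $C$ for constants that do not depend on $n$, and $\|\bv\|_{\bGamma}^2=\bv'\bGamma\bv$. For vectors, $o_P(1)$ refers to the Euclidean norm $|\cdot|$. Since $(1-\rho)^{-1}=\sum_{k\ge0}\rho^k$, the kernel in \eqref{Phi} is positive semidefinite, and $\Phi_s$ is concave in $a$. For a probability measure $\nu$ on $[1/\kappa,1]$ let
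\[
J_s(\nu)=\sup_{a\in\cM}\int\Phi_s(a,\lambda)\,d\nu(\lambda).
\]

\begin{lemma}\label{lem:minimax}
We have $\cE(c,\kappa,s)=\min_\nu J_s(\nu)$. The function $J_s(\nu)$ is jointly continuous in $1/s\in[0,\infty)$ and in $\nu$ for the weak topology. The function $\cE$ is continuous and nonincreasing in $\kappa\ge1$.
\end{lemma}

\begin{proof}
The integral $\int\Phi_s\,d\nu$ is concave in $a$, and it is affine and continuous in $\nu$, which ranges over a compact convex set. The first claim follows from the minimax theorem of \citet{fan}.

Write $\Phi_s=2g(\lambda)-N(\lambda)-(c/s)N(1)$, where $g=\int u_t\,da$ and $N=\iint u_tu_{t'}(1-\rho)^{-1}da\,da$. On $[1/\kappa,1]$ we have
\[
u_t(1)/\kappa\le u_t(\lambda)\le u_t(1),\qquad |\partial_\lambda u_t(\lambda)|\le\kappa u_t(1).
\]
Hence $\Phi_s\le2N(1)^{1/2}-\kappa^{-2}N(1)$. As $a=0$ gives $\Phi_s=0$, all suprema may be restricted to those $a$ with $N(1)\le4\kappa^4$. For these, $\Phi_s(a,\lambda)$ is uniformly Lipschitz in $(\lambda,1/s)$, which gives the continuity statements. Monotonicity is clear from \eqref{E}.
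\end{proof}

The next lemma gives deterministic equivalents of a familiar type (cf.\ \citealp{rmp,dw,bpt}). We need two ridge parameters and the sample mean under (A2), so we include a proof. Its variance bound is the leave-one-out argument of \citet{rw}.

Let $\bB$ be a nonrandom $d\times p$ matrix with $d/n\to c$ such that $\bGamma=\bB\bB'$ has its spectrum in $[1/\kappa,1]$. Let $\be_1,\dots,\be_n$ be the columns of $\bB\bX_n$, with mean $\bar\be$. Put $\bT_0=n^{-1}\sum_i\be_i\be_i'$, $\bT=\bT_0-\bar\be\bar\be'$, and
\[
Z_n(t)=t\big(1-n^{-1}\tr u_t(\bGamma)\big),\qquad \rho_n(t,t')=n^{-1}\tr[u_t(\bGamma)u_{t'}(\bGamma)].
\]
For fixed $t,t'>c-1$, $Z_n(t)$ is bounded away from zero for large $n$, and
\begin{equation}\label{rhon}
\rho_n(t,t')\le\rho(t,t')+o(1),\qquad Z_n(t')-Z_n(t)=(t'-t)\big(1-\rho_n(t,t')\big).
\end{equation}

\begin{lemma}\label{lem:ridge}
Assume (A2). Let the vectors $\bxi,\bzeta$ and the scalar $\eta$ be nonrandom and bounded. For $t>c-1$ let $\hat z_t>0$ satisfy $\hat z_t=Z_n(t)+o_P(1)$, and set $\bh_t=(\hat z_t/t)(\bT+\hat z_t\bI)^{-1}(\bxi+\eta\bar\be)$. Then, for fixed $t,t'>c-1$,
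\begin{align}
\bzeta'\bh_t&=\bzeta'(\bGamma+t\bI)^{-1}\bxi+o_P(1),\label{lin}\\
\bh_t'\bGamma\bh_{t'}&=\frac{\bxi'(\bGamma+t\bI)^{-1}\bGamma(\bGamma+t'\bI)^{-1}\bxi+\eta^2\rho_n(t,t')}{1-\rho_n(t,t')}+o_P(1).\label{bil}
\end{align}
The solution of \eqref{zhat} with $\bT$ in place of $\bS_n$ equals $Z_n(t)+o_P(1)$.
\end{lemma}

\begin{proof}
By (A2) we have $\E(\bzeta'\be_i)^4\le C|\bzeta|^4$, $\E|\bar\be|^4\le C$, and $\mathrm{Var}(\be_i'\mathbf M\be_i)\le C\tr\mathbf M^2$ for nonrandom symmetric $\mathbf M$.

\emph{Step 1: leaving one observation out.} Put
\[
z=Z_n(t),\qquad \bR=(\bT_0+z\bI)^{-1},\qquad \ff=\bR\Big(\frac zt\bxi+\eta\bar\be\Big),\qquad e_i=\eta-\be_i'\ff .
\]
Then
\begin{equation}\label{normal}
z\ff=\frac zt\bxi+\frac1n\sum_i\be_ie_i .
\end{equation}
Let $\bR_i$ and $\ff_i$ be obtained by replacing $\be_i$ with zero. Set $r_i=\eta-\be_i'\ff_i$, $\delta_i=n^{-1}\be_i'\bR_i\be_i$ and $\delta=\E\,n^{-1}\tr\bGamma\bR$. The Sherman--Morrison formula gives
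\[
e_i=\frac{r_i}{1+\delta_i},\qquad \ff-\ff_i=\frac{\bR_i\be_i\,r_i}{n(1+\delta_i)},\qquad |\tr\bGamma(\bR-\bR_i)|\le\frac1z .
\]
Since $|\bR_i\be_i|^2\le n\delta_i/z$ and $\E r_i^4\le C$, we get $\E|\ff-\ff_i|^4\le Cn^{-2}$. The same bound holds when another observation has already been replaced with zero. The Efron--Stein inequality and the variance bound for quadratic forms give $\E(\delta_i-\delta)^2\le C/n$.

Mark the quantities belonging to $t'$ with a tilde. Consider the averages over $i$ of $r_i$, of $r_i\bzeta'\be_i$ and of $r_i\tilde r_i$. Given the other observations, the $i$th summands have means $\eta$, $-\bzeta'\bGamma\ff_i$ and $\eta^2+\ff_i'\bGamma\tilde\ff_i$. In each case let $D_i$ be the summand minus this mean, and for $j\ne i$ let $D_{ij}$ be $D_i$ with $\be_j$ replaced with zero. Then
\[
\E D_i^2\le C,\qquad \E(D_i-D_{ij})^2\le C/n,\qquad \E D_{ij}D_j=0 .
\]
So $|\E D_iD_j|\le Cn^{-1/2}$, and $n^{-1}\sum_iD_i\to0$ in $L^2$. Replacing $\ff_i$ with $\ff$ and $\delta_i$ with $\delta$, we obtain
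\begin{equation}\label{lln}
\frac1n\sum_ie_i\simeq\frac{\eta}{1+\delta},\qquad
\frac1n\sum_ie_i\bzeta'\be_i\simeq-\frac{\bzeta'\bGamma\ff}{1+\delta},\qquad
\frac1n\sum_ie_i\tilde e_i\simeq\frac{\eta^2+\ff'\bGamma\tilde\ff}{(1+\delta)(1+\tilde\delta)}.
\end{equation}
Here $\simeq$ means that the difference tends to zero in $L^1$, uniformly over bounded $\bxi,\bzeta,\eta$.

\emph{Step 2: linear forms.} Let $\tau=z(1+\delta)$. By \eqref{normal} and \eqref{lln}, applied with $(\bGamma+\tau\bI)^{-1}\bzeta$ in place of $\bzeta$,
\[
\bzeta'\ff\simeq(\tau/t)\,\bzeta'(\bGamma+\tau\bI)^{-1}\bxi .
\]
Take $\eta=0$ and $\bzeta=\bGamma\bxi$, and average over the coordinate vectors $\bxi$. This gives $\delta=(1+\delta)n^{-1}\tr u_\tau(\bGamma)+o(1)$, that is, $Z_n(\tau)=Z_n(t)+o(1)$. Since $Z_n(t)/t$ increases in $t$, we have $|Z_n(\tau)-Z_n(t)|\ge|\tau-t|Z_n(t)/t$. Hence $\tau\to t$. Thus $1+\delta=t/z+o(1)$, and \eqref{lin} holds with $\ff$ in place of $\bh_t$.

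\emph{Step 3: bilinear forms.} Let $t\ne t'$ and $H=n^{-1}\sum_ie_i\tilde e_i$. Substitute $\tilde e_i=\eta-\be_i'\tilde\ff$ and use \eqref{normal}, and then do the same with the roles exchanged:
\[
\frac Hz\simeq\frac{\eta^2+\bxi'\tilde\ff}{t}-\ff'\tilde\ff,\qquad
\frac H{\tilde z}\simeq\frac{\eta^2+\bxi'\ff}{t'}-\ff'\tilde\ff .
\]
Subtract, and use \eqref{rhon}, \eqref{lln} and Step 2. After division by $(t'-t)/(tt')$ this gives
\[
(1-\rho_n)(\eta^2+\ff'\bGamma\tilde\ff)\simeq\eta^2+\bxi'(\bGamma+t\bI)^{-1}\bGamma(\bGamma+t'\bI)^{-1}\bxi ,
\]
which is \eqref{bil} for $\ff$ and $\tilde\ff$. Both sides are locally Lipschitz in $t'$ with an $O_P(1)$ constant, so the case $t'=t$ follows in probability.

\emph{Step 4: centring and tuning.} By \eqref{lln}, $\bar\be'\ff=\eta(1-z/t)+o_P(1)$. Hence
\[
(\bT+z\bI)\ff=(z/t)(\bxi+\eta\bar\be)+o_P(1),
\]
so $\bh_t=\ff+o_P(1)$. This proves \eqref{lin} and \eqref{bil}. Finally,
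\[
n^{-1}\tr\bT_0\bR=n^{-1}\sum_i\frac{\delta_i}{1+\delta_i}=1-\frac zt+o_P(1),
\]
and replacing $\bT_0$ with $\bT$ changes the left side by at most $1/n$. So the left side of \eqref{zhat}, evaluated at $Z_n(t)$, tends to $t$ for every $t>c-1$. It is increasing in $z$ and $Z_n$ is Lipschitz, which proves the last claim.
\end{proof}

Lemma \ref{lem:ridge} holds along every sequence of parameters that satisfies its conditions, and therefore uniformly over them. The next lemma is the core of the lower bounds.

\begin{lemma}\label{lem:prior}
Let $d/n\to c\ge1$ and $0<\sigma<\infty$. Let $\nu=\sum_{j=1}^k\nu_j\delta_{\lambda_j}$ be a probability measure with $1/\kappa<\lambda_j<1$. There are priors on $(\mm,\bGamma)$ with the following properties, where $\by_1,\dots,\by_n$ are conditionally i.i.d.\ $N_d(\mm,\bGamma)$ and probabilities refer to the joint law.

(i) The matrix $\bI-\bGamma$ has rank at most $k$, the spectrum of $\bGamma$ lies in $[1/\kappa,1]$ with probability tending to one, and $\mm'\bGamma^{-1}\mm=\sigma+o_P(1)$.

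(ii) Every, possibly randomized, function $\bv$ of the data satisfies
\[
(\bv'\mm)^2\le\big(\sigma J_\sigma(\nu)+o_P(1)\big)\,\bv'\bGamma\bv .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the prior.} Let $\bG_0=\diag(1/\lambda_j-1)$, and let $\btheta\in\mathbb R^k$ have entries $(\sigma\nu_j/(1-\lambda_j))^{1/2}$. Put
\[
\bZ=c\bG_0^{-1}-(\bI+\bG_0)^{-1}+(\bI+\bG_0)^{-1}\btheta\btheta'(\bI+\bG_0)^{-1}.
\]
This matrix is positive definite because $c\ge1$. For a $d\times k$ matrix $\bW$ with $\bG=\bW'\bW$ define
\begin{equation}\label{Gm}
\bGamma=(\bI+\bW\bW')^{-1}=\bI-\bW(\bI+\bG)^{-1}\bW',\qquad \mm=\bGamma\bW\btheta=\bW(\bI+\bG)^{-1}\btheta .
\end{equation}
Give $\bW$ the density proportional to
\begin{equation}\label{prior}
\det(\bI+\bG)^{-n/2}\exp\Big\{\frac n2\big[\btheta'\bG(\bI+\bG)^{-1}\btheta-\tr\bZ\bG\big]\Big\},
\end{equation}
which is integrable.

\emph{Step 2: concentration.} The change of variables from $\bW$ to $\bG$ contributes the factor $(\det\bG)^{(d-k-1)/2}$ \citep[Theorem 2.1.14]{muirhead}. So $\bG$ has a density proportional to $\exp\{\frac n2[F(\bG)+o(1)\log\det\bG]\}$, where
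\[
F(\bG)=(c-1)\log\det\bG+\log\det[\bG(\bI+\bG)^{-1}]+\btheta'\bG(\bI+\bG)^{-1}\btheta-\tr\bZ\bG .
\]
The map $\bG\mapsto\bG(\bI+\bG)^{-1}$ is injective and operator concave, and $\log\det$ is increasing and strictly concave. Hence $F$ is strictly concave. By the choice of $\bZ$, its gradient vanishes at $\bG_0$.

Let $\Delta=F(\bG_0)-F\ge0$. From $F\le c\log\det\bG-\tr\bZ\bG+|\btheta|^2$ we get $\int e^{-\Delta}d\bG<\infty$ and $|\log\det\bG|\le C(1+\Delta)$. Fix $\epsilon>0$ and let $n$ be large. Up to a common factor, the density is at most $e^{-n\Delta/4}$ on $\{\Delta>\epsilon\}$ and at least $e^{-n\epsilon/8}$ on $\{\Delta<\epsilon/8\}$. Thus $\Prob(\Delta>\epsilon)\to0$, and $\bG\to\bG_0$ in probability.

The eigenvalues of $\bGamma$ other than one are those of $(\bI+\bG)^{-1}$, and they converge to the $\lambda_j$. For continuous $h$,
\begin{equation}\label{profile}
\mm'\bGamma^{-1}h(\bGamma)\mm=\btheta'\bG(\bI+\bG)^{-1}h\big((\bI+\bG)^{-1}\big)\btheta=\sigma\int h\,d\nu+o_P(1).
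\end{equation}
This proves (i).

\emph{Step 3: the posterior.} Replacing $(\bW,\btheta)$ with $(\bW\bO,\bO'\btheta)$ for a fixed orthogonal $\bO$ leaves $(\mm,\bGamma)$ unchanged. So we may assume $\bZ=\diag(z_1,\dots,z_k)$. With $\tilde\bT=n^{-1}\sum_i\by_i\by_i'$, the likelihood is proportional to
\[
\det(\bI+\bG)^{n/2}\exp\Big\{-\frac n2\big[\tr\bW'\tilde\bT\bW-2\sy'\bW\btheta+\btheta'\bG(\bI+\bG)^{-1}\btheta\big]\Big\}.
\]
Multiply by \eqref{prior}. Given the data, the columns of $\bW$ are independent, and the $j$th is $N_d(\theta_j\tilde\bR_j\sy,\tilde\bR_j/n)$ with $\tilde\bR_j=(\tilde\bT+z_j\bI)^{-1}$.

Write $\bW=\bar\bW+\bXi$, where $\bar\bW=O_P(1)$ is the posterior mean, and let $\bD=\diag(n^{-1}\tr\tilde\bR_j)$. Since $\|\tilde\bR_j\|\le1/z_j$, we have
\begin{equation}\label{Xi}
\bXi'\bXi=\bD+o_P(1),\qquad \bXi'\bv=o_P(1)|\bv|
\end{equation}
for every function $\bv$ of the data. It follows that $\bW'\bar\bW=\bG-\bD+o_P(1)$.

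\emph{Step 4: the Bayes rule.} Let $\bbeta=(\bI+\bD)^{-1}\btheta$ and $\bv_0=\bar\bW\bbeta$. By \eqref{Gm},
\[
\bGamma\bv_0=\bar\bW\bbeta-\bW(\bI+\bG)^{-1}\big[(\bI+\bG)-(\bI+\bD)\big]\bbeta+o_P(1)=\mm-\bXi\bbeta+o_P(1).
\]
By \eqref{Xi}, every function $\bv$ of the data therefore satisfies $\bv'\mm=\bv'\bGamma\bv_0+o_P(1)|\bv|$. Apply this to $\bv$ and to $\bv_0$, and use the Cauchy--Schwarz inequality and (i):
\begin{equation}\label{CS}
(\bv'\mm)^2\le\big(2\bv_0'\mm-\bv_0'\bGamma\bv_0+o_P(1)\big)\,\bv'\bGamma\bv .
\end{equation}

With $\bT=\tilde\bT-\sy\sy'$, the Sherman--Morrison formula gives
\[
\bv_0=\sum_{j=1}^k\frac{\theta_j^2}{(1+D_{jj})\big(1+\sy'(\bT+z_j\bI)^{-1}\sy\big)}\,(\bT+z_j\bI)^{-1}\sy .
\]
Let $t_j>c-1$ solve $t(1-c/(1+t))=z_j$. All but $k$ eigenvalues of $\bGamma$ equal one, so $Z_n(t_j)\to z_j$ and $\rho_n\to\rho$. In the notation of Lemma \ref{lem:ridge} with $\bxi=\mm$ and $\eta=1$, we thus have $\bv_0=\int\bh_t\,da(t)$. Here $a\in\cM$ has bounded random weights on the fixed points $t_j$. Apply that lemma conditionally on $\bW$ and use \eqref{profile}:
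\[
2\bv_0'\mm-\bv_0'\bGamma\bv_0=\sigma\int\Phi_\sigma(a,\lambda)\,d\nu(\lambda)+o_P(1)\le\sigma J_\sigma(\nu)+o_P(1).
\]
Together with \eqref{CS}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:U}]
Let the columns of the $p\times(p-1)$ matrix $\bA$ be an orthonormal basis of $\bi^\perp$. Put $\bGamma=\bA'\bSigma_n\bA$ and $\mm=\bA'\bmu_n$. Then
\[
\bQ_n=\bA\bGamma^{-1}\bA',\qquad \hat\bQ_n(z)=\bA(\bA'\bS_n\bA+z\bI)^{-1}\bA',\qquad s_n=\mm'\bGamma^{-1}\mm .
\]
Moreover,
\begin{equation}\label{eU}
e_U(\bw)=1-\gamma^2\|\bw-\bw_{EU}\|^2_{\bSigma_n}/s_n,\qquad \|\bb-\bw_{GMV}\|^2_{\bSigma_n}\le1/p .
\end{equation}

(a) Apply Lemma \ref{lem:ridge} with $\bB=\bA'\bSigma_n^{1/2}$, $\bxi=\mm/\sqrt{s_n}$ and $\eta=1/\sqrt{s_n}$. We may take $\hat z_t=\hat z(t)$, because by interlacing the functions $Z_n$ for $\bGamma$ and for $\bSigma_n$ differ by at most $t/n$. With $\bh=\int\bh_t\,da(t)$ we have $\hat\bw_U(a)=\bb+\gamma^{-1}\sqrt{s_n}\bA\bh$. Let $\nu_n$ be the spectral measure of $\bGamma$ at the unit vector $\bGamma^{-1/2}\bxi$. By \eqref{eU},
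\begin{align*}
e_U(\hat\bw_U(a))&=2\bxi'\bh-\bh'\bGamma\bh+o_P(1)\\
&=\int\Big[2\int u_t\,da-\iint\frac{u_tu_{t'}+\rho_n/s_n}{1-\rho_n}\,da\,da\Big]d\nu_n+o_P(1).
\end{align*}
Since $a$ is nonnegative, \eqref{rhon} and (A3) show that this is at least $\min_\lambda\Phi_s(a,\lambda)+o_P(1)$. It remains to choose $a$ within $\epsilon/2$ of the supremum in \eqref{E}.

(b) By Lemma \ref{lem:minimax} there are $\sigma>s$ and a finitely supported $\nu$ on $(1/\kappa,1)$ with $J_\sigma(\nu)<\cE(c,\kappa,s)+\epsilon$. Draw $(\mm,\bGamma)$ from the prior of Lemma \ref{lem:prior} with $d=p-1$, and set
\[
\bmu_n=\bA\mm,\qquad \bSigma_n=\bA\bGamma\bA'+\bi\bi'/p .
\]
Then $\bw_{GMV}=\bb$. The columns of $\bA'\bY_n$ are $N_d(\mm,\bGamma)$, and $\bi'\bY_n$ is independent noise. Write $\hat\bw_n=\bb+\gamma^{-1}\bA\bv$. With the convention $0/0=0$,
\[
\sup_\alpha e_U\big(\alpha\hat\bw_n+(1-\alpha)\bb\big)=\frac{(\bv'\mm)^2}{s_n\,\bv'\bGamma\bv}\le J_\sigma(\nu)+o_P(1).
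\]
So, with joint probability tending to one, (A1), (A3) and the asserted inequality all hold. Hence there are fixed parameter values satisfying (A1) and (A3) for which the conditional probability of the inequality tends to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
We use two facts from BOP (arXiv version, Lemma 5.7 and the proof of Theorem 2.2). First, $e_V(\hat\bw^*_{GMV})\to(c-1)/c^2$. Second, for nonrandom $\bxi,\bzeta$ of bounded $\bSigma_n^{-1}$-norm,
\[
\bxi'\hat\bQ_n^*\bzeta=\frac{\bxi'\bQ_n\bzeta}{c(c-1)}+o_P(1),\qquad
\bxi'\hat\bQ_n^*\bSigma_n\hat\bQ_n^*\bzeta=\frac{\bxi'\bQ_n\bzeta}{(c-1)^3}+o_P(1).
\]
Both $\bQ_n$ and $\hat\bQ_n^*$ annihilate $\bi$, so it suffices that $\bxi'\bQ_n\bxi$ and $\bzeta'\bQ_n\bzeta$ are bounded.

Under normality $\sy_n$ is independent of $\bS_n$. We may therefore apply these limits, conditionally on $\sy_n$, to $\bmu_n/\sqrt{s_n}$ and $\sy_n/\sqrt{s_n}$. We have $\bmu_n'\bQ_n\sy_n/s_n=1+o_P(1)$ and $\sy_n'\bQ_n\sy_n/s_n=1+c/s_n+o_P(1)$. The portfolios $\bb$, $\bw_{GMV}$ and $\hat\bw^*_{GMV}$ have variances $O_P(1/p)$. By \eqref{eU},
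\[
e_U(\hat\bw^*)=\frac{(\bmu_n'\hat\bQ_n^*\sy_n)^2}{s_n\,\sy_n'\hat\bQ_n^*\bSigma_n\hat\bQ_n^*\sy_n}+o_P(1)=\frac{c-1}{c^2(1+c/s_n)}+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
The left side of \eqref{quad} minus the right side is concave in $E$, positive at $0$ and negative at $1$. So the root is unique. Let $\lambda_0=1/\kappa$ and $a_0=s/(\kappa-1)$, and consider the equation
\begin{equation}\label{tau}
a_0u_\tau(\lambda_0)=1-\frac{c}{(1-\lambda_0)(1+\tau)}.
\end{equation}
On $\tau\ge c-1$ the left side decreases to zero, and the right side increases from a negative value to one. So there is a unique solution $\tau>c-1$. Eliminating $\tau$ shows that the common value solves \eqref{quad}. It is therefore $E$, and $\tau$ is as in the statement.

We claim that for all $t>c-1$,
\begin{equation}\label{foc}
u_t(\lambda_0)=a_0\,\frac{u_\tau(\lambda_0)u_t(\lambda_0)+\rho(\tau,t)/s}{1-\rho(\tau,t)} .
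\end{equation}
After multiplication by $(1-\rho(\tau,t))(\lambda_0+t)(1+t)$, both sides are affine in $t$. They agree at $t=-1$ by the choice of $a_0$, and at $t=-\lambda_0$ by \eqref{tau}. This proves the claim. It says that $a=a_0\delta_\tau$ is a stationary point of the concave function $\Phi_s(\cdot,\lambda_0)$. Hence
\begin{equation}\label{Jone}
\cE(c,\kappa,s)\le J_s(\delta_{\lambda_0})=\Phi_s(a,\lambda_0)=a_0u_\tau(\lambda_0)=E .
\end{equation}

Now $\Phi_s(a,\lambda)$ is a concave function of $u_\tau(\lambda)$, so its minimum over $\lambda$ is at an endpoint. Put $v_0=u_\tau(\lambda_0)$ and $v_1=u_\tau(1)$, so that $\rho(\tau,\tau)=cv_1^2$. The minimum is at $\lambda_0$ if $a_0(v_0+v_1)\le2(1-cv_1^2)$. By \eqref{foc} at $t=\tau$, this is equivalent to $v_0(v_1-v_0)\le2cv_1^2/s$. The latter holds for $s\le8c$, because $v_0(v_1-v_0)\le v_1^2/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
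Letting $\kappa\downarrow1$ in the identity $J_s(\delta_{1/\kappa})=E$ of \eqref{Jone} gives $\cE(c,1,s)=J_s(\delta_1)=s/(s+c)>e^*$. Equation \eqref{quad} also gives $c\kappa^2E\le s+\kappa^2E$, so $\cE(c,\kappa,s)\le s/((c-1)\kappa^2)$. By Lemma \ref{lem:minimax}, the set $\{\kappa:\cE(c,\kappa,s)\ge e^*\}$ is an interval $[1,\kappa^*]$ with $\kappa^*$ in the stated range. Parts (a) and (b) follow from Theorem \ref{th:U} and Proposition \ref{prop:oracle}, since $e^*(c,s_n)\ge e^*$. For (c), put $E=e^*$ in \eqref{quad} and note that $c\kappa^2-(1-e^*)(\kappa-1)^2$ increases on $\kappa\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:V}]
(a) Apply Lemma \ref{lem:ridge} with $\bB=\bSigma_n^{1/2}$, $\bxi=V_{GMV}^{1/2}\bi$ and $\eta=0$. With $\bh=\int\bh_t\,da(t)$,
\[
e_V(\hat\bw_V(a))=\frac{(\bxi'\bh)^2}{\bh'\bSigma_n\bh}\ge2\bxi'\bh-\bh'\bSigma_n\bh\ge\min_\lambda\Phi_\infty(a,\lambda)+o_P(1),
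\]
as in the proof of Theorem \ref{th:U}(a).

(b) Choose a finitely supported $\nu$ on $(1/\kappa,1)$ with $J_\infty(\nu)<\cE(c,\kappa,\infty)+\epsilon$, and let $\sigma>c$. Apply Lemma \ref{lem:prior} with $d=p$ and $n+1$ observations. Given $(\mm,\bGamma)$, their $n$ orthonormal contrasts are i.i.d.\ $N_p(\mathbf 0,\bGamma)$ and independent of their mean $\sy$. Let $\bO$ be an orthogonal matrix, measurable in $\sy$, that maps $\sy$ to a multiple of $\bi$. Apply $\hat\bw_n$ to the contrasts multiplied by $\bO$. Given $(\mm,\bGamma,\sy)$, these form a centred normal sample with $\bSigma_n=\bO\bGamma\bO'$.

The vector $\bv=\bO'\hat\bw_n$ is a function of the data, and $\|\sy-\mm\|^2_{\bGamma^{-1}}\to c$ in probability. Since $J_\sigma\le J_\infty$,
\[
e_V(\hat\bw_n)^{1/2}=\frac{|\bv'\sy|}{\|\bv\|_{\bGamma}\|\sy\|_{\bGamma^{-1}}}\le\frac{\sqrt{\sigma J_\infty(\nu)}+\sqrt c}{\sqrt\sigma-\sqrt c}+o_P(1).
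\]
Take $\sigma$ large, and fix values of $(\mm,\bGamma,\sy)$ as at the end of the proof of Theorem \ref{th:U}(b).
\end{proof}

To evaluate $M(c,\kappa)$ we change variables. Put $\bar u_t=1-u_t$, and admit $t=\infty$ with $\bar u_\infty=1$ and $\rho(\infty,\cdot)=0$. Let $r(\ell)=(\kappa\ell-1)(1-\ell)$. Call a finitely supported nonnegative measure $\omega$ on $(1/\kappa,1)$ \emph{admissible} if $\int r^{-1}d\omega\le1$. Define the positive semidefinite kernel
\[
K_\omega(t,t')=\frac{1+\int\bar u_t\bar u_{t'}\,d\omega}{1-\rho(t,t')},\qquad\text{and}\qquad K_\omega(q)=\iint K_\omega\,dq\,dq .
\]

\begin{lemma}\label{lem:dual}
For every finitely supported probability measure $\nu$ on $[1/\kappa,1]$ there is an admissible $\omega$ with
\begin{equation}\label{nuomega}
\frac{\int u_tu_{t'}\,d\nu}{\int u_t\,d\nu\int u_{t'}\,d\nu}=1+\int\bar u_t\bar u_{t'}\,d\omega\qquad(t,t'>0),
\end{equation}
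and every admissible $\omega$ arises in this way. Moreover, $M(c,\kappa)=\sup_\omega\inf_qK_\omega(q)$, where $\omega$ is admissible and $q$ is a finitely supported probability measure on $(c-1,\infty]$.
\end{lemma}

\begin{proof}
Let $P(t)=1/\int u_t\,d\nu$. This rational function has $P(0)=1$, grows linearly at infinity and increases between its poles. Its poles strictly interlace its zeros, which are the negatives of the atoms of $\nu$. Partial fractions give
\[
P(t)=1+\beta t+\int\frac{t}{\ell+t}\,d\omega(\ell),
\]
with $\beta>0$ and $\omega\ge0$ finitely supported in $(1/\kappa,1)$. Conversely, a function of this form has one simple negative zero in each interval determined by its poles. Its reciprocal is then $\int u_t\,d\nu$ for a probability measure $\nu$ on $(0,\infty)$.

The zeros lie in $[-1,-1/\kappa]$ if and only if $P(-1)\le0\le P(-1/\kappa)$, that is,
\[
1+\int\frac{d\omega}{1-\ell}\le\beta\le\kappa-\int\frac{\kappa\,d\omega}{\kappa\ell-1}.
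\]
Since $1/(1-\ell)+\kappa/(\kappa\ell-1)=(\kappa-1)/r(\ell)$, such a $\beta$ exists exactly when $\omega$ is admissible.

For $t\ne t'$ we have $u_tu_{t'}=(tu_t-t'u_{t'})/(t-t')$. So the left side of \eqref{nuomega} is $(tP(t')-t'P(t))/(t-t')$, which equals the right side. The case $t=t'$ follows by continuity.

Finally, write $da=y\,P\,dq$ with a scalar $y\ge0$. Then $\int\Phi_\infty\,d\nu=2y-y^2K_\omega(q)$, so $J_\infty(\nu)=1/\inf_qK_\omega(q)$. By continuity, admitting $t=\infty$ does not change the infimum. Lemma \ref{lem:minimax} completes the proof.
\end{proof}

Double shrinkage corresponds to $q=\alpha\delta_t+(1-\alpha)\delta_\infty$, for which
\begin{equation}\label{KD}
K_\omega(q)=1+\int(1-\alpha u_t)^2d\omega+\frac{\alpha^2\rho(t,t)}{1-\rho(t,t)}\Big(1+\int\bar u_t^2\,d\omega\Big).
\end{equation}
Indeed, let $\nu_n$ be the spectral measure of $\bSigma_n$ at the unit vector proportional to $\bSigma_n^{-1/2}\bi$, and let $\omega_n$ correspond to it. Take $\bB,\bxi,\eta$ as in the proof of Theorem \ref{th:V}(a). Then
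\[
1/e_V(\hat\bw_D(\alpha,\hat z_t))=\Big\|\alpha\frac{\bh_t}{\bxi'\bh_t}+(1-\alpha)\frac{\bxi}{\bxi'\bxi}\Big\|^2_{\bSigma_n}.
\]
Use Lemma \ref{lem:ridge}, together with \eqref{nuomega} and its limits as $t'\to\infty$ and $t\to\infty$. For every real $\alpha$ this gives
\begin{equation}\label{realD}
1/e_V(\hat\bw_D(\alpha,\hat z_t))=K^{(n)}_{\omega_n}(q)+o_P(1),
\end{equation}
where $K^{(n)}$ denotes \eqref{KD} with $\rho_n$ in place of $\rho$.

\begin{proof}[Proof of Theorem \ref{th:closed}]
(a) For admissible $\omega$ we have $K_\omega(\delta_\infty)\le1+\max r=(1+\kappa)^2/(4\kappa)$. This is the upper bound.

For the lower bound let $x\in(1/\kappa,1)$, and define $\tau,\ell$ and $\alpha$ by
\[
\tau=\frac{c-1+x}{1-x},\qquad \ell=1-\frac{c}{1+\kappa x\tau},\qquad \frac{\alpha}{1-\alpha}=(\kappa\ell-1)x .
\]
Then $\tau>c-1$, $x=1-c/(1+\tau)<\ell<1$, $d\ell/dx>0$ and $0<\alpha<1$. The identity $(1-\ell)(1+\kappa x\tau)=(1-x)(1+\tau)$ yields
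\begin{equation}\label{res}
\ell-x=x\,r(\ell)\,\bar u_\tau(\ell).
\end{equation}
Take $\omega=r(\ell)\delta_\ell$ and $q_x=\alpha\delta_\tau+(1-\alpha)\delta_\infty$. Then
\[
\int K_\omega(t,t')\,dq_x(t')=\alpha\Big(1+\frac{r(\ell)\bar u_\tau(\ell)\,t}{\ell+t}\Big)\frac{1+t}{x+t}+(1-\alpha)\Big(1+\frac{r(\ell)\,t}{\ell+t}\Big).
\]
The residue at $t=-x$ vanishes by \eqref{res}. The residue at $t=-\ell$ vanishes by \eqref{res} and the choice of $\alpha$. The function is bounded at infinity, so it is constant. Its value at $t=0$ is
\[
\frac\alpha x+1-\alpha=\Big(x+\frac{1-x}{\kappa\ell}\Big)^{-1}=\frac1{\varphi(x)} .
\]
As $K_\omega$ is positive semidefinite, $q_x$ minimizes $K_\omega(q)$, and the minimum is $1/\varphi(x)$. By \eqref{KD} this exceeds one, while $\varphi=1$ at both endpoints. So $x^*$ is interior, and Lemma \ref{lem:dual} gives $M(c,\kappa)\ge1/\varphi(x^*)$.

Now let $c>1$ and $\kappa\to\infty$. For $y\ge1$ we have $\kappa\varphi(y/\kappa)\ge y$. Uniformly for bounded $y$,
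\[
\kappa\varphi(y/\kappa)=y+1+o(1)+\frac{c+o(1)}{(c-1)(y-1)+o(1)} .
\]
Minimizing over $y$ gives the limit $2+2\sqrt{c/(c-1)}$.

(b) Let $H(y,x)$ be $K_\omega(q_x)$ for $\omega=r(y)\delta_y$. By (a), $H(\ell(x),\cdot)$ has its minimum at $x$, with value $1/\varphi(x)$. So $(1/\varphi)'(x)=\partial_yH(\ell(x),x)\,\ell'(x)$, and $\partial_yH(\ell(x^*),x^*)=0$.

Fix $x=x^*$. For every $\omega$ we can write $K_\omega(q_{x^*})=K_0+\int B\,d\omega$, where
\[
B(y)=\sum_{j=0}^2c_j(y+\tau)^{-j},\qquad c_j\ge0,
\]
and $K_0,c_j$ do not depend on $\omega$. We have just shown that $\ell(x^*)$ is a critical point of $rB$. We now show that $\log(rB)$ is strictly concave on $(1/\kappa,1)$.

Let $m_1,m_2$ be the first two moments of $j$ under the weights proportional to $c_j(y+\tau)^{-j}$. Since $m_2\le2m_1$,
\[
(\log B)''=\frac{m_2+m_1-m_1^2}{(y+\tau)^2}\le\frac{9/4}{(y+\tau)^2}.
\]
On the other hand, $y+\tau=(1+\tau)y+\tau(1-y)$, so H\"older's inequality gives
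\[
-(\log r)''>\frac1{y^2}+\frac1{(1-y)^2}\ge\frac{\big((1+\tau)^{2/3}+\tau^{2/3}\big)^3}{(y+\tau)^2}.
\]
As $\tau>c-1\ge1/8$, the last numerator exceeds $(5.3/4)^3>9/4$. This proves the concavity.

Hence $\ell(x^*)$ maximizes $rB$. For every admissible $\omega$,
\[
K_\omega(q_{x^*})\le K_0+\max rB=1/\varphi(x^*).
\]
So $M(c,\kappa)=1/\varphi(x^*)$. Solving $\alpha/x^*+1-\alpha=M(c,\kappa)$ gives the stated $\alpha$. The claim about $\hat\bw_D$ follows from \eqref{realD} and \eqref{rhon}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
Put $L=\log\kappa$. For $c=1$ we have $(1-\rho)^{-1}=1+1/(t+t'+tt')$, and therefore
\begin{equation}\label{sandwich}
\frac34+\frac1{t+t'}\le\frac1{1-\rho(t,t')}\le1+\frac1{t+t'} .
\end{equation}

(a) \emph{Upper bound.} Let $dq=dt/(\Lambda t)$ on $[L/\kappa,1/L]$, where $\Lambda=\log(\kappa/L^2)\sim L$. By continuity of $K_\omega$, this measure may be used in Lemma \ref{lem:dual}. Using $t+t'\ge2\sqrt{tt'}$ and $\log(1+y)\le\sqrt y$, we get
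\[
\iint\frac{dq\,dq}{t+t'}\le\frac{2\kappa}{L\Lambda^2},\qquad
\Big(\int\bar u_t(\ell)\,dq\Big)^2\le\frac1{L\Lambda^2\ell}.
\]
Furthermore,
\[
\iint\frac{\bar u_t(\ell)\bar u_{t'}(\ell)}{t+t'}\,dq\,dq\le\frac1{\Lambda^2\ell}\int_0^\infty\!\!\int_0^\infty\frac{dy\,dy'}{(1+y)(1+y')(y+y')}=\frac{\pi^2}{4\Lambda^2\ell},
\]
because the double integral equals $\int_0^\infty(y^2-1)^{-1}\log y\,dy$. Since $r(\ell)\le\kappa\ell$, every admissible $\omega$ has $\int\ell^{-1}d\omega\le\kappa$. By \eqref{sandwich},
\[
K_\omega(q)\le1+\frac{\kappa}{\Lambda^2}\Big(\frac{\pi^2}4+\frac3L\Big).
\]

\emph{Lower bound.} Let $d\omega=\varrho\,d\ell$ on $[2/\kappa,1/2]$, with $\varrho$ chosen so that $\int r^{-1}d\omega=1$. Then $\varrho\sim\kappa/L$. The functions $\log\bar u_t$ are Lipschitz on this interval, uniformly in $t$. So a fine admissible discretization of $\omega$ changes all values $K_\omega(t,t')$ by factors uniformly close to one. It therefore suffices to bound $K=K_\omega(q)$ from below for an arbitrary finitely supported probability measure $q$ on $(0,\infty)$.

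For $k>0$ define
\[
\psi(k)=\int\frac{t\,dq(t)}{k^2+t^2},\qquad
\phi(k)=1+\int\frac{k^2\,d\omega(\ell)}{k^2+\ell^2}=1+\varrho k\Big[\arctan\frac1{2k}-\arctan\frac2{\kappa k}\Big].
\]
For $\ell\ge0$ we have the elementary integral
\[
\int_0^\infty\frac{k^2\,dk}{(k^2+t^2)(k^2+t'^2)(k^2+\ell^2)}=\frac{\pi}{2(t+t')(t+\ell)(t'+\ell)} .
\]
Together with \eqref{sandwich} and $\bar u_t(\ell)\ge t/(1+t)$, it gives
\[
K\ge\frac2\pi\int_0^\infty\psi^2\phi\,dk+\frac34\varrho\Big(\frac12-\frac2\kappa\Big)\Big(\int\frac{t\,dq}{1+t}\Big)^2 .
\]
Now $\int_0^\infty\psi\,dk=\pi/2$, and $\int_1^\infty\psi\,dk=\int\arctan t\,dq\le2\int t(1+t)^{-1}dq$. The Cauchy--Schwarz inequality on $[0,1]$ therefore yields
\begin{equation}\label{last}
\frac\pi2\le\sqrt K\,\Big[\Big(\frac\pi2\int_0^1\frac{dk}{\phi(k)}\Big)^{1/2}+O\big(\sqrt{L/\kappa}\big)\Big].
\end{equation}
On $[L/\kappa,1/L]$ the bracket in $\phi$ equals $\pi/2-O(1/L)$, so this range contributes at most $(2/\pi+o(1))L^2/\kappa$ to the integral. The range $[0,L/\kappa]$ contributes at most $L/\kappa$. On $[1/L,1]$ the bracket is bounded away from zero, and the contribution is $O(L\log L/\kappa)$. Thus \eqref{last} gives $K\ge(\pi^2/4-o(1))\kappa/L^2$, uniformly in $q$.

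(b) Let $N=\lfloor\log_2\kappa\rfloor-1$, $\ell_j=2^{-j}$ and $\omega=N^{-1}\sum_{j=1}^Nr(\ell_j)\delta_{\ell_j}$. Then $2/\kappa\le\ell_N<4/\kappa$, the measure $\omega$ is admissible, and $\omega(\{\ell_j\})\ge\kappa\ell_j/(4N)$. Let $\nu$ correspond to $\omega$ by Lemma \ref{lem:dual}. Let $\bSigma_n$ have the atoms of $\nu$ as eigenvalues, and let all its other eigenvalues equal one. Choose the eigenvectors so that $\nu_n=\nu$.

Given $z>0$, let $t>0$ solve $t^2/(1+t)=z$. Then $Z_n(t)\to z$ and $\rho_n\to\rho$. By \eqref{realD}, the variance ratio converges in probability to
\[
1+\int(1-\alpha u_t)^2d\omega+\frac{\alpha^2}{t(2+t)}\Big(1+\int\bar u_t^2\,d\omega\Big).
\]
If $|\alpha|\le(1+t)/2$, the atom at $1/2$ contributes at least $\kappa/(32N)$ to the first integral. Otherwise $\alpha^2/(t(2+t))\ge\max\{1/4,1/(8t)\}$, and there are three cases for the last term.
\begin{itemize}
\item If $t\ge1/2$, the atom at $1/2$ contributes at least $\kappa/(128N)$.
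\item If $\ell_N\le t<1/2$, some $\ell_j$ lies in $(t/2,t]$, and it contributes at least $\kappa/(256N)$.
\item If $t<\ell_N$, the term is at least $1/(8t)\ge\kappa/32$.
\end{itemize}
In every case the limit is at least $\kappa/(256\log_2\kappa)$.
\end{proof}

\end{document}
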